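# THE COST OF DELETING A VARIABLE FROM A POSITIVE COMPOSITIONAL MODEL

Claude

*Autonomous unpublished manuscript*

Deleting a variable from a compositional model usually gathers its neighbours in one large table. We ask how much of this growth can be avoided by special numerical values or by a new generating sequence. Consider a strictly positive model with tables of dimension at most $k$, in which the deleted variable has $q$ values and the others at most $r$. If the marginal is exactly a product of tables of dimension at most $d$, where $d\ge k\ge2$, we prove that the Markov boundary of the deleted variable has at most $C(q,k)\,r^{k-2}d$ elements, and also at most $C(q)\,r^{k-2}(d-k+2)^{4q+6}$. Up to the constants, the first bound is sharp for fixed $k$ and the second for $d=k$. No genericity is assumed. Both bounds fail if zeros are allowed.

*Keywords:* compositional models, marginalization, Markov boundary, interaction order, height

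*AMS Subject Classification:* 60E99, 68T37, 11G50

## 1. INTRODUCTION

Bína and Jiroušek [2] describe two ways of marginalizing a compositional model. The first goes back to [8] and parallels Shachter's edge reversal [16]. It creates a table containing every variable that shared a table with the deleted one. The second, a *reduction*, does not raise the dimension, but it requires the deleted variables to be attached to the rest through a single table. Malvestuto [12] treats marginalization for general compositional expressions. All these procedures are guided by the sets of variables alone.

The numbers in the tables may allow much more. Interactions can cancel, and the marginal may have a low-dimensional generating sequence in an unrelated ordering. Indeed, a variable with $2^{k-2}$ or more genuine neighbours can sometimes be deleted from a $k$-dimensional binary model without raising the dimension (Section 6). How much can be saved in this way?

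We answer this for strictly positive distributions and exact representations. The relevant quantity is the size $m$ of the Markov boundary of what is deleted. When the input dimension and the numbers of values are bounded, *every* representation of the marginal as a product of tables needs dimension $\Omega(m)$ as $m$ grows (Theorem 3). Adding one table of dimension $m$ always gives such a product. When the input dimension $k$ may grow, the largest boundary that can be deleted without raising the dimension has size of order $r^{k-2}$. Here the retained variables have at most $r$ values and the deleted ones a fixed number of states (Theorem 2 and Example 1).

The upper bound by the number of neighbours is standard; see e.g. [5]. Montúfar and Rauh [13] study which interactions one hidden binary unit can produce, and show that they can be controlled approximately. For mixtures of product distributions that are again product distributions, a bound on the boundary follows from the work of Lovitz and Petrov [11]. Theorem 2 extends the theorem of Nisan and Szegedy [14] on Boolean functions of low degree, in the sharp form of Chiarelli, Hatami and Saks [7], whose weighting argument we adapt. We know of no earlier linear lower bound valid for all positive parameter values.

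The proofs are arithmetical. We replace the probabilities by algebraic numbers and examine them at all places of a number field. The two height estimates used are versions of familiar tools for unit equations [1, 3, 17]. We combine them with inequalities for polynomials on the discrete cube.

## 2. COMPOSITIONAL MODELS AND INTERACTIONS

Variables $X_i$ take values in finite sets $\mathbf X_i$, and $\mathbf X_K=\prod_{i\in K}\mathbf X_i$. As in [2], $\kappa^{\downarrow K}$ is the marginal for $X_K$, and $\kappa^{-L}$ is the marginal obtained by deleting $X_L$. The composition of $\kappa(x_K)$ and $\lambda(x_{K'})$, when defined, is
$$\kappa\triangleright\lambda=\kappa\lambda/\lambda^{\downarrow K\cap K'}.$$
A generating sequence is composed from left to right. Its *dimension* is the largest number of variables in one of its members. It is *perfect* if all its members are marginals of the result.

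**Definition 1.** The *order* $\operatorname{ord}f$ of a function $f:\mathbf X_N\to\mathbb C^*$ is the least $k$ such that $f$ is a product of functions of at most $k$ variables each.

A positive distribution with a generating sequence of dimension $k$ has order at most $k$. A lower bound on the order therefore applies to all generating sequences at once.

**Definition 2.** A non-empty set $S\subseteq N$ is an *interaction* of $f$ if one of its *cross-ratios*
$$\prod_{A\subseteq S}f(y_A,z_{S\setminus A},x_{N\setminus S})^{(-1)^{|S\setminus A|}}$$
differs from 1. It is a *leading set* if $|S|=\operatorname{ord}f$ and one of its cross-ratios has absolute value different from 1. An indexed family of functions is *$R$-spread* if one can choose $R$ leading sets of each member so that all the chosen sets are pairwise disjoint.

For positive $f$, every interaction of size $\operatorname{ord}f$ is a leading set.

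A *context* is a subset of $\mathbf X_N$ obtained by fixing some variables. A *fibre* of $B\subseteq N$ is a context fixing exactly the variables outside $B$. A *context tree* is a decision tree branching on the values of one variable at each node. Its leaves are contexts, as in [4].

On a binary cube $\{0,1\}^N$ we write $f[S]$ for the cross-ratio with $y=1$ and $z=x=0$, and put $f[\emptyset]=f(0)$. Then $f(1_A)=\prod_{S\subseteq A}f[S]$. For any absolute value, $\log|f|$ is the multilinear polynomial with coefficients $\log|f[S]|$, so its degree is at most $\operatorname{ord}f$.

## 3. BASIC PROPERTIES

**Lemma 1.**

(a) The order of $f$ is the largest size of an interaction, or 0 if there is none.

(b) The cross-ratios of a leading set $S$ do not depend on $x_{N\setminus S}$. In every context leaving $S$ free, $f$ keeps its order and $S$ remains a leading set.

(c) If $f$ is positive and non-constant, fixing a variable from every leading set lowers its order.

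*Proof.* Fix $z$. By Möbius inversion, $f(y)/f(z)$ is the product over $S$ of the cross-ratios with arguments $y_S,z_S,z_{N\setminus S}$. Conversely, a function that ignores a variable of $S$ has all cross-ratios of $S$ equal to 1. This gives (a). If a cross-ratio of $S$ depends on $x_l$ with $l\notin S$, then $S\cup\{l\}$ is an interaction. Finally, each interaction of a restriction is an interaction of $f$ consisting of free variables. These two facts give (b) and (c). □

**Lemma 2.** For any $p$ positive functions of order at most $k$ and any $R\ge1$, there is a context tree of depth at most $p^2k^2R$ such that, in each leaf, the non-constant functions form an $R$-spread family. Each leaf contains a binary cube on which they keep their orders and remain $R$-spread.

*Proof.* In the current context, choose the required disjoint leading sets greedily. If this fails, the union of those already chosen has at most $pRk$ elements and meets every leading set of some non-constant function. Branch on all these variables. The sum of the orders drops, so this happens at most $pk$ times along a path.

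In a leaf, take a non-trivial cross-ratio of each chosen set. Restrict each variable $i$ of that set to the two values $y_i,z_i$ occurring in the cross-ratio, and fix all other variables. Lemma 1(b) gives the last assertion. □

The next two lemmas adapt arguments of Nisan and Szegedy [14], of Nisan and Smolensky (see [6]), and of Kothari, Kovacs-Deak, Wang and Yang [10].

**Lemma 3.** Let $\Lambda$ be a polynomial map of degree at most $D$ from a binary cube to a finite-dimensional $\ell^1$ space, with $\|\Lambda\|\le M$ everywhere. Let $x$ be a point of the cube and $B_1,\dots,B_T$ disjoint sets of variables.

(a) If $y^t$ agrees with $x$ outside $B_t$ for each $t$, then $\|\sum_t(\Lambda(y^t)-\Lambda(x))\|\le2D^2M$.

(b) For some $t$, every $y$ in the fibre of $B_t$ through $x$ satisfies $\|\Lambda(y)-\Lambda(x)\|\le7D^2M/\sqrt T$.

*Proof.* Switch each block from $x$ to $y^t$ independently with probability $p$. The expectation of $\Lambda$ is a polynomial in $p$ of degree at most $D$, bounded by $M$ on $[0,1]$. Its derivative at 0 is the sum in (a). Apply a norming functional and Markov's inequality $|Q'(0)|\le2D^2\max_{[0,1]}|Q|$.

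For (b), choose each $y^t$ to maximize the norm of $a_t=\Lambda(y^t)-\Lambda(x)$. By (a), applied to the positive and negative terms separately, $\|\sum_t\pm a_t\|\le4D^2M$ for all signs. For random signs, Khintchine's inequality gives
$$\mathsf E\Big|\sum_t\pm c_t\Big|\ge\Big(\tfrac13\sum_tc_t^2\Big)^{1/2}\ge\frac{\sum_t|c_t|}{\sqrt{3T}}.$$
Summing over the coordinates, we obtain $\sum_t\|a_t\|\le4\sqrt{3T}\,D^2M$. □

**Lemma 4.** Let $g_1,\dots,g_P$ be non-constant real multilinear polynomials of degree at most $k$. Suppose each has more than $2P^2k^2$ disjoint monomials of its top degree. Then their zero sets do not cover the binary cube.

*Proof.* Suppose $G=g_1\cdots g_{j-1}$ is not identically zero but $Gg_j$ is. Let $x$ maximize $|G|$. For each of the disjoint top monomials of $g_j$, the polynomial $g_j$ is non-constant on the corresponding fibre through $x$. That fibre therefore contains a point $y^t$ with $g_j(y^t)\ne0$, and so $G(y^t)=0$. By Lemma 3(a), there are at most $2(Pk)^2$ such monomials, a contradiction. □

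## 4. HEIGHTS AND LINEAR INDEPENDENCE

We recall some standard facts [3, Chapter 1]. Let $\mathbb K\subset\mathbb C$ be a number field. For each place $v$, let $|\cdot|_v$ extend the usual real or $p$-adic absolute value of $\mathbb Q$, and put $\theta_v=[\mathbb K_v:\mathbb Q_v]/[\mathbb K:\mathbb Q]$. The weights $\theta_v$ above any one place of $\mathbb Q$ add up to 1. For $\alpha\in\mathbb K^*$, the product formula states that $\sum_v\theta_v\log|\alpha|_v=0$. The *height* of $\alpha$ is
$$h(\alpha)=\sum_v\theta_v\log^+|\alpha|_v=\tfrac12\sum_v\theta_v\big|\log|\alpha|_v\big|,$$
and $h(0)=0$. We have
$$h(1/\alpha)=h(\alpha),\qquad h(\alpha\beta)\le h(\alpha)+h(\beta),\qquad h(\alpha+\beta)\le h(\alpha)+h(\beta)+\log2.$$
Hence a determinant of bounded size, with entries of height at most $\eta$, has height $O(1+\eta)$. No constant below depends on $\mathbb K$.

We also use Tarski's transfer principle: a finite system of polynomial equations and inequalities over $\mathbb Q$ that has a real solution has one in real algebraic numbers.

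The first lemma is a simple case of the Bogomolov property of tori [17]. We include a proof by the usual Frobenius congruence.

**Lemma 5.** For each $Q\ge2$ there is $\varepsilon_Q>0$ with the following property. If $z_1,\dots,z_Q\in\mathbb K^*$ have distinct complex absolute values and $\sum_jz_j=0$, then $\sum_jh(z_j)\ge\varepsilon_Q$.

*Proof.* Put $E(t)=\sum_jz_j^t$ and $t_i=1+i\,(2Q)!$ for $0\le i<Q$. The numbers $z_j^{(2Q)!}$ are distinct, so some $E(t_i)$ is non-zero by Vandermonde's determinant. All prime factors of $t_i$ exceed $2Q$, and $E(1)=0$. Multiplying by these primes one at a time, we find an integer $t$ and a prime $p>2Q$ such that
$$E(t)=0,\qquad E(pt)\ne0,\qquad pt\le t_{Q-1}.$$

Now $E(pt)=E(pt)-E(t)^p$ is $p$ times an integer form of degree $p$ in the numbers $z_j^t$. Thus $|E(pt)|_v\le c_v\max_j|z_j|_v^{pt}$, where $c_v=Q$ at archimedean places, $c_v=1/p$ at places above $p$, and $c_v=1$ elsewhere. The product formula gives
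$$0\le\log Q-\log p+pt\sum_jh(z_j).$$
So we may take $\varepsilon_Q=(\log2)/t_{Q-1}$. □

**Lemma 6.** For each $s\ge2$ there are $C,\varepsilon>0$ with the following property. Let $u_0,\dots,u_s$ map a finite set $Y$ to $\mathbb K^*$, with $u_0=u_1+\dots+u_s$. Let $x\in Y$, and suppose that $h(u_j(y)/u_j(x))\le\delta$ for all $j$ and $y$.

(a) If $u_1,\dots,u_s$ are linearly independent, then $h(u_j(x)/u_0(x))\le C(1+\delta)$ for all $j$.

(b) If $Y$ cannot be covered by $((s+1)!)^2$ sets of the form $\{y:|u_i(y)/u_j(y)|=c\}$ with $i\ne j$, then $\delta\ge\varepsilon$.

*Proof.* Put $\alpha_j=u_j/u_j(x)$. Then
$$\alpha_0=\sum_{j=1}^s\frac{u_j(x)}{u_0(x)}\,\alpha_j.\tag{1}$$
For (a), evaluate (1) at $s$ points where the matrix of $\alpha_1,\dots,\alpha_s$ is invertible, and use Cramer's rule.

For (b), choose $y_0,\dots,y_s$ successively so that, for each $l$, the products $\prod_{i\le l}|\alpha_{\sigma(i)}(y_i)|$ are distinct as $\sigma$ ranges over the injections $\{0,\dots,l\}\to\{0,\dots,s\}$. Two injections that agree at $l$ already give distinct products. Any other pair excludes one set of the stated form for $y_l$. The choice is therefore possible.

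By (1), $\det(\alpha_j(y_i))=0$. The $(s+1)!$ terms of this determinant have distinct absolute values and heights at most $(s+1)\delta$. Apply Lemma 5. □

**Theorem 1.** For each $n\ge2$ there is an integer $C_n$, increasing with $n$, with the following property. Let $w_1,\dots,w_n$ map a binary cube to $\mathbb C^*$. If the ratios $w_a/w_b$, $a<b$, have order at most $k$ and form a $C_nk^{4n}$-spread family, then $w_1,\dots,w_n$ are linearly independent.

*Proof.* For $n=2$ the ratio is non-constant. Let $n=s+1\ge3$, and suppose there is a non-trivial linear relation. By induction, none of its coefficients is zero. Rescaling the functions and dividing by one of them, we obtain
$$u_0=1=u_1+\dots+u_s.$$
The ratios have the same orders and leading sets as before.

Apply the transfer principle to the real and imaginary parts of the values. We preserve the displayed relation, the non-vanishing of the values, all valid equations $(u_i/u_j)[S]=1$, and the inequalities $|(u_i/u_j)[S]|\ne1$ for the chosen leading sets. We may thus assume that all values lie in a number field.

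Put $P=(n!)^2$ and $R'=\max\{C_{n-1}k^{4n-4},\,2P^2k^2+1\}$. Let $T=C'k^4$, where the integer $C'$ will depend only on $n$. If $C_n$ is large enough, the chosen sets can be distributed into disjoint blocks $B_1,\dots,B_T$, each containing $R'$ leading sets of every ratio. On every fibre of every block, the hypothesis of Lemma 6(a) holds by induction. The hypothesis of Lemma 6(b) holds by Lemma 4, applied to the polynomials $\log|u_i/u_j|-\log c$.

The map $\Lambda(x)=(\frac12\theta_v\log|u_j(x)|_v)_{j,v}$ has degree at most $k$, and only finitely many of its coordinates are non-zero. Its $\ell^1$ norm is $\sum_jh(u_j(x))$. Let this norm attain its maximum $M$ at $x$. By Lemma 3(b), on some fibre through $x$ we can apply Lemma 6 with
$$\delta=7k^2M/\sqrt T=7M/\sqrt{C'}.$$
Part (a) gives $M\le sC(1+7M/\sqrt{C'})$. For large $C'$ this implies $M\le2sC$, and then $\delta<\varepsilon$. This contradicts part (b). □

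Theorem 1 is stated for complex functions so that it can be combined with the Nullstellensatz, in the following form.

**Lemma 7.** For each $b$ there is $C$ with the following property. Suppose at most $b$ polynomials $p_i$, of degree at most $b$ in at most $b$ unknowns, have no common complex zero. Let their coefficients lie in $\mathbb K$ and have height at most $\eta$. Then there are numbers $\beta_v\ge0$ with $\sum_v\theta_v\beta_v\le C(1+\eta)$ such that, for every place $v$ and every vector $z$ over $\mathbb K$,
$$\log\max_i|p_i(z)|_v\ge-\beta_v-C\max_j\log^+|z_j|_v.$$

*Proof.* The effective Nullstellensatz [9] gives an identity $1=\sum_iA_ip_i$ with the degrees of the $A_i$ bounded in terms of $b$. The coefficients of the $A_i$ solve a linear system of bounded size over $\mathbb K$. By Cramer's rule they can be chosen in $\mathbb K$ with heights $O(1+\eta)$. Let $\beta_v$ be the sum of $\log^+|a|_v$ over these coefficients $a$, increased by a suitable constant when $v$ is archimedean. Evaluate the identity at $z$ and use the triangle inequality. □

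## 5. DELETION OF VARIABLES

Throughout this section, $\pi(x_L,x_N)$ is a **strictly positive** distribution and $\mu=\pi^{-L}$. We assume that
$$\operatorname{ord}\pi\le k,\qquad\operatorname{ord}\mu\le d,\qquad2\le k\le d.$$
The deleted variables have $q=|\mathbf X_L|\ge2$ joint states, labelled $1,\dots,q$. Each retained variable has at most $r$ values, where $r\ge2$.

The *Markov boundary* $\partial L$ consists of those $i\in N$ on which $\pi(x_L\mid x_N)$ depends. Write $m=|\partial L|$, and put
$$f_a(x)=\frac{\pi(a,x)}{\pi(1,x)},\qquad g(x)=\frac{\mu(x)}{\pi(1,x)}=f_1(x)+\dots+f_q(x).$$
Factors of $\pi$ not involving $L$ cancel in $f_a$. Hence $\operatorname{ord}f_a\le k-1$, while $\operatorname{ord}g\le d$. A variable belongs to $\partial L$ exactly when some $f_a$ depends on it.

We count these variables with a modification of the weights of [7]. Put $e=d-k+1$. In a given context, call a free variable $i$ *relevant* if some $f_a$ depends on it. Its *level* $\tau_i$ is the largest of the following numbers:

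- $|S|$, for interactions $S\ni i$ of the functions $f_a$;
- $|S|-e$, for interactions $S\ni i$ of $g$.

Thus $1\le\tau_i\le k-1$. The *weight* of $i$ is $r^{-\tau_i}$ if $i$ is relevant, and 0 otherwise.

**Lemma 8.** Fixing a free variable $l\ne i$ to a uniformly random value does not decrease the expected weight of $i$.

*Proof.* We may assume that $i$ is relevant. If it stays relevant for every value of $x_l$, its level cannot increase. Otherwise, for some value $z_0$, none of the $f_a$ depends on $x_i$, and hence neither does $g$. For some other value $z$, the variable $i$ stays relevant. Comparing cross-ratios at $z$ and $z_0$ shows that every interaction $S\ni i$ at $x_l=z$ comes from an interaction $S\cup\{l\}$ of the same function. So the level drops by at least one at $z$, a value that has probability at least $1/r$. □

**Theorem 2.** There is $C$, depending only on $q$, such that $\pi(x_L\mid x_N)$ is constant in $x_N$ on the leaves of a context tree of depth at most $Cd^{4q+6}$, and
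$$m\le C\,r^{k-2}(d-k+2)^{4q+6}.$$

*Proof.* Consider any context in which $f_1,\dots,f_q,g$ have order at most $D$, where $D\ge1$. Apply Lemma 2 to their ratios with $R=C_{q+1}D^{4q+4}$. The resulting tree has depth at most $CD^{4q+6}$.

In a leaf, divide the $q+1$ functions into classes of proportional ones. By Theorem 1, representatives of the classes are linearly independent. In the relation $f_1+\dots+f_q-g=0$, each class must therefore contribute zero. A class not containing $g$ would contribute a positive function, so there is only one class. Since $f_1=1$, all the functions are constant in the leaf. Taking $D=d$ proves the first assertion.

Let $W_j$ be the largest total weight in a context where all levels are at most $j$. Then $W_0=0$. For $j\ge1$, take such a context and build the above tree with $D=j+e$. Call an interaction *extreme* if it is an interaction of size $j$ of some $f_a$, or of size $j+e$ of $g$. Extreme interactions are leading sets. By Lemma 1(b), the variables fixed along any one path of the tree meet all of them.

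Let $H$ consist of those variables on one path that lie in an extreme interaction. Each has weight $r^{-j}$. After $H$ is fixed, all levels are at most $j-1$. Repeated use of Lemma 8 gives
$$W_j\le C(j+e)^{4q+6}r^{-j}+W_{j-1}.$$
Initially each element of $\partial L$ has weight at least $r^{1-k}$. Since $j+e\le j(e+1)$ and $r\ge2$,
$$m\le r^{k-1}W_{k-1}\le Cr^{k-2}(e+1)^{4q+6}\sum_{j\ge1}j^{4q+6}2^{1-j}.$$
The series converges, and $e+1=d-k+2$. □

**Remark.** Let $F$ be a Boolean function of degree $D\ge1$. Take $\pi(1,x)\propto2^{F(x)}$ and $\pi(2,x)\propto2^{1-F(x)}$, so that $\mu$ is uniform. Theorem 2 with $k=d=D+1$ shows that $F$ depends on $O(2^D)$ variables. This is the theorem of [7], with a worse constant.

Markov's inequality is too weak to give a bound linear in $d$. For that we use a mean-square estimate at each place separately.

**Theorem 3.** There is $C$, depending only on $q$ and $k$, such that $\pi(x_L\mid x_N)$ is constant in $x_N$ on the leaves of a context tree of depth at most $Cd$, and
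$$m\le C\,r^{k-2}d.$$

*Proof.* In this proof, $C$ denotes varying constants depending only on $q$ and $k$.

*Step 1: preparation.* Put $P=((q+1)!)^2$. Let $n$ be the number of monomials of degree $P$ in $f_1,\dots,f_q$, and put $R_0=C_nk^{4n}$. Apply Lemma 2 to the ratios of these monomials with $R=TR_0$, where $T$ will be a large constant multiple of $d$. The tree has depth at most $CT$. We show that all $f_a$ are constant in every leaf.

Suppose this fails in some leaf, and pass to its binary cube. Add together the proportional functions $f_a$ and rescale. This gives
$$u_0=u_1+\dots+u_s,\qquad u_1=1,\qquad2\le s\le q.$$
Here $u_1,\dots,u_s$ are pairwise non-proportional, and each is a positive multiple of some $f_a$. The function $u_0$ is a multiple of $g$, so it has order at most $d$.

Distribute the chosen leading sets into disjoint blocks $B_1,\dots,B_T$, each receiving $R_0$ sets for every non-constant ratio. Then $|B_t|\le C$.

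By the transfer principle, we may assume that the values of the $u_j$ are positive elements of a number field $\mathbb K$. We preserve the displayed relations and the equations $u_0[S]=1$ for $|S|>d$. For each ratio $f$ of monomials of degree $P$ in $u_1,\dots,u_s$ and each $S$, we also preserve whether $f[S]=1$.

By Theorem 1, monomials of degree $P$ that are pairwise non-proportional on the cube are linearly independent on every fibre of every block. This applies in particular to $u_j=u_1^{P-1}u_j$ for $1\le j\le s$. Hence Lemma 6(a) is available on every such fibre.

So is Lemma 6(b). Each set occurring there is the zero set of a non-zero linear form in $u_1,\dots,u_s$. Choose a linear functional on the real functions on the cube that vanishes on constants and takes distinct values on $\log u_1,\dots,\log u_s$. In a product of $P$ non-zero forms, select from each factor the term for which this value is largest. The resulting monomial is proportional to no other term of the expansion. The product therefore does not vanish identically on any fibre.

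*Step 2: a block with small oscillation.* Put
$$\phi_{j,v}=\log|u_j|_v,\qquad M_j=\sum_v\theta_v\|\phi_{j,v}\|_2,$$
where norms and expectations refer to the uniform distribution on the cube. Let $\mathsf E_t$ denote averaging over the variables of $B_t$. Let $\operatorname{osc}_t\phi(x)$ be the maximum minus the minimum of $\phi$ on the fibre of $B_t$ through $x$.

Fibres have bounded size, so $\|\operatorname{osc}_t\phi\|_2\le C\|\phi-\mathsf E_t\phi\|_2$. If $\phi$ has degree at most $d$, each character in its Fourier expansion meets at most $d$ blocks. Parseval's identity then gives
$$\sum_t\|\phi-\mathsf E_t\phi\|_2^2\le d\,\|\phi\|_2^2.$$
By the Cauchy–Schwarz inequality and averaging, some block $B=B_t$ satisfies
$$\Delta:=\sum_{j=0}^s\sum_v\theta_v\|\operatorname{osc}_t\phi_{j,v}\|_2\le C\sqrt{d/T}\,\sum_{j=0}^sM_j.\tag{2}$$
Put $\delta(x)=\sum_{j,v}\theta_v\operatorname{osc}_t\phi_{j,v}(x)$. Then $\mathsf E\,\delta(x)\le\Delta$, and Lemma 6 applies on the fibre through $x$ with $\delta=\delta(x)$.

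*Step 3: the summands.* Lemma 6(a) and $u_1=1$ give $h(u_j(x))\le C(1+\delta(x))$. For $j\ge1$, the polynomials $\phi_{j,v}$ have degree at most $k$. Polynomials of this degree satisfy $\|\phi\|_2\le3^k\|\phi\|_1$ by hypercontractivity [15, Theorem 9.22]. Consequently
$$M_j\le2\cdot3^k\,\mathsf E\,h(u_j(x))\le C(1+\Delta)\qquad(1\le j\le s).\tag{3}$$

*Step 4: the sum.* For $u_0$ the same argument would lose a factor exponential in $d$, so we use Lemma 7 instead. Introduce unknowns $Z_j(y)$ and $Z_j'(y)$ for $1\le j\le s$ and $y\in\{0,1\}^B$. Consider the following equations, in which $Z'_j(y)$ is used for the inverse of $Z_j(y)$:

1. $Z_j(y)Z_j'(y)=1$ for all $j,y$.
2. $(Z_i/Z_j)[S]=1$ for $i<j$ and all $S\subseteq B$ with $|S|>\operatorname{ord}(u_i/u_j)$.
3. $(Z_i/Z_j)[S]=(u_i/u_j)[S]$ for $i<j$ and the chosen leading sets $S\subseteq B$ of $u_i/u_j$.
4. $Z_1(y)+\dots+Z_s(y)=0$ for all $y$.

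This system has bounded size. By Theorem 1 it has no complex solution.

Each constant $\gamma=(u_i/u_j)[S]$ in item 3 is a cross-ratio independent of the variables outside $S$. Averaging over those variables gives
$$\big|\log|\gamma|_v\big|\le2^k\big(\|\phi_{i,v}\|_1+\|\phi_{j,v}\|_1\big).$$
Hence $h(\gamma)\le C(1+\Delta)$ by (3). Lemma 7 supplies numbers $\beta_v$ with $\sum_v\theta_v\beta_v\le C(1+\Delta)$.

On any fibre $Y$ of $B$, the restrictions of $u_1,\dots,u_s$ and their inverses satisfy items 1–3, by Lemma 1(b). The left sides in item 4 become the values of $u_0$. Thus, with the *same* $\beta_v$ for all fibres,
$$\max_Y\phi_{0,v}\ge-\beta_v-C\sum_{j=1}^s\max_Y|\phi_{j,v}|.$$
In the other direction, the triangle inequality gives $\phi_{0,v}\le\sum_{j\ge1}|\phi_{j,v}|+\rho_v$, where $\rho_v=\log s$ at archimedean places and $\rho_v=0$ elsewhere. For $x\in Y$ we obtain
$$|\phi_{0,v}(x)|\le\beta_v+\rho_v+\operatorname{osc}_t\phi_{0,v}(x)+C\sum_{j=1}^s\max_Y|\phi_{j,v}|.$$
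Taking maxima over fibres of bounded size increases $L^2$ norms by a bounded factor. Taking norms, summing over $v$ and using (3), we get
$$M_0\le C(1+\Delta).\tag{4}$$

*Step 5: conclusion.* Inequalities (2)–(4) give
$$\Delta\le C\sqrt{d/T}\,(1+\Delta).$$
Choose $T$ to be a sufficiently large constant multiple of $d$. Then $\Delta$ is smaller than the $\varepsilon$ of Lemma 6, for every possible $s\le q$. Some $x$ has $\delta(x)\le\Delta$, contradicting Lemma 6(b). This proves the assertion about the tree.

Finally, descend the tree using uniformly random values. For $i\in\partial L$, stop on reaching a node that branches on $i$, or a leaf. The weight of $i$ is at most $1/r$ in the first case and is 0 in the second. Its initial weight is at least $r^{1-k}$. By Lemma 8, the path branches on $i$ with probability at least $r^{2-k}$. Summing over $i$ shows that $mr^{2-k}$ is at most the depth of the tree. □

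**Corollary.** For every positive $\pi$ of order at most $k$, where $k\ge2$,
$$\frac{m}{C(q,k)\,r^{k-2}}\le\max\{k,\operatorname{ord}\pi^{-L}\}\le\max\{k,m\}.$$
In particular, if the left side exceeds $k$, every generating sequence for $\pi^{-L}$ has dimension at least the left side.

*Proof.* The first inequality is Theorem 3. The second follows from $\mu(x)=\pi(1,x)/\pi(1\mid x_{\partial L})$. □

**Remark.** The upper bound in the Corollary concerns products of tables. Suppose, in addition, that $L=\{\ell\}$ and that every variable sharing a table with $X_\ell$ belongs to $\partial L$. Then Theorem 1 of [2] produces a generating sequence of dimension at most $\max\{k,m\}$. For fixed $q,r,k$, this dimension is optimal up to a constant factor, whatever the positive values in the tables.

## 6. EXAMPLES

**Example 1 (sharpness).** Let $2\le k\le d$. Let $X_\ell$ be uniform on $q$ values. Independently, let $A$ be a vector of $k-2$ independent uniform variables with $r$ values each. For every value $z$ of $A$, introduce $d-k+2$ binary variables $Y_{z,j}$. Given $(X_\ell,A)$, all these variables are independent. The variable $Y_{z,j}$ equals 1 with probability $2/3$ if $X_\ell=1$ and $A=z$, and with probability $1/2$ otherwise.

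The marginals for $(X_\ell,A,Y_{z,j})$ form a perfect sequence of dimension $k$. Every $Y_{z,j}$ belongs to the Markov boundary of $X_\ell$, so
$$m\ge r^{k-2}(d-k+2).$$

Now delete $X_\ell$. Given $A=z$, all groups other than the $z$-th consist of independent fair bits. The marginals for $(A,Y_{z,1},\dots,Y_{z,d-k+2})$ therefore form a perfect sequence for $\pi^{-\{\ell\}}$, of dimension $d$.

Thus Theorem 3 is sharp up to a factor depending on $q$ and $k$. For $d=k$, Theorem 2 is sharp up to a factor depending on $q$.

**Example 2 (zeros).** Let $J$ be uniform on $\{0,\dots,n\}$. For $1\le i\le n$, put $X_i=1$ if $i\le J$ and $X_i=0$ otherwise. Let $X_\ell$ be the parity of $J$.

If $X_{i-1}=1$, all earlier $X_j$ equal 1. If $X_{i-1}=0$, then $X_i=0$. Hence $X_1,\dots,X_n$ is a Markov chain, both unconditionally and given $X_\ell$. The joint distribution has a generating sequence of dimension 3, and the marginal has one of dimension 2.

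The outcomes $J=i-1$ and $J=i$ differ only in $X_i$ and $X_\ell$. So no proper subset of $X_1,\dots,X_n$ makes $X_\ell$ conditionally independent of the rest. Since $n$ is arbitrary, neither bound on $m$ holds without positivity.

## 7. CONCLUSION

For positive models of bounded dimension and bounded numbers of values, a large Markov boundary forces a table of proportional dimension in every exact product representation of the marginal. Special numerical values can save a factor exponential in the input dimension, as Example 1 shows, but the saving does not grow with the size of the model.

Our constants are very large, and we have not tried to optimize them. The results concern exact representation and give no bound for approximations. It remains open whether the two estimates can be merged into $m\le C(q)\,r^{k-2}(d-k+2)$, which would match Example 1 for all $r$, $k$ and $d$ simultaneously.
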